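# SHARP LOWER BOUNDS FOR COMMON SOLUTION METHODS THAT USE POWERS AND ORBITS OF AN ASYMPTOTICALLY NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study methods that seek a common solution of a variational inequality, a generalized mixed equilibrium problem and the fixed point problem of an asymptotically nonexpansive mapping $T$. A method may obtain $Ty,\dots,T^ny$ in a single call of length $n$. The space is an infinite-dimensional Hilbert space, the two operators are inverse strongly monotone, and a common solution lies in the unit ball.

For every nonincreasing sequence $k_n\to1$ of Lipschitz bounds for $T^n$, and every restriction on the number and lengths of the calls, we determine the best worst-case residual up to absolute constants, provided our formula for it is below an absolute threshold. The lower bound covers randomized methods and calls of infinite length.

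When $\sum(k_n^2-1)\le1$, it follows that the iteration of Ezeora and Bazuaye, with its prototype parameters and a suitably selected output, has the optimal order of cost. This holds simultaneously for all nondecreasing prices $\pi(n)$ of a call with $\pi(n)/n$ nonincreasing.

## INTRODUCTION

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. A mapping $A:K\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2\qquad\forall x,y\in K .$$
Following Goebel and Kirk (1972), $T:K\to K$ is *asymptotically nonexpansive* if there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad\forall x,y\in K,\ n\ge1 .$$
We write $\delta_n=k_n^2-1$ and denote the fixed point set of $T$ by $\operatorname{Fix}(T)$.

Let $A$ be $\mu$-inverse strongly monotone and let $\psi:K\to H$ be $\nu$-inverse strongly monotone. Let $\varphi:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F:K\times K\to\mathbb R$. The variational inequality and the generalized mixed equilibrium problem have the solution sets
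$$VI(K,A)=\{x\in K:\langle Ax,y-x\rangle\ge0\ \ \forall y\in K\},$$
$$GMEP=\{x\in K:F(x,y)+\varphi(y)-\varphi(x)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in K\}.$$
We impose the customary conditions (A1)–(A4), for all $x,y,z\in K$, together with one of (B1) and (B2):

- (A1) $F(x,x)=0$.
- (A2) $F(x,y)+F(y,x)\le0$.
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.
- (B1) Given $x\in H$ and $r>0$, some $y_x\in K$ satisfies $F(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in K$ outside a bounded set.
- (B2) $K$ is bounded.

The task is to approximate a point of
$$\Omega=\operatorname{Fix}(T)\cap VI(K,A)\cap GMEP .$$
Ezeora and Bazuaye (2019) extended a scheme of Shehu (2012) to this setting by using powers of $T$, in the manner of Schu (1991). With evident misprints corrected, their iteration is the case $m_n=n$ of
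$$
\begin{cases}
y_n=P_K[(1-\alpha_n)x_n],\\
u_n=T_{r_n}^{(F,\varphi)}(y_n-r_n\psi y_n),\\
v_n=P_K(u_n-s_nAu_n),\\
x_{n+1}=(1-\beta_n)x_n+\beta_nT^{m_n}v_n .
\end{cases}\tag{1.1}
$$
Here $P_K$ is the metric projection and $T_r^{(F,\varphi)}$ is the resolvent of Lemma 2.1. Their Theorem 3.1 asserts strong convergence to a point of $\Omega$ when $\Omega\neq\emptyset$, $\sum\delta_n<\infty$, and the parameters satisfy suitable conditions. Their prototype parameters are
$$\alpha_n=\frac1n,\qquad\beta_n=\frac n{2(n+1)},\qquad r_n=\frac\nu4+\frac\nu{2(n+2)},\qquad s_n=\frac\mu4+\frac\mu{2(n+1)}.\tag{1.2}$$

Quantitative results are known for the fixed point problem alone. For a nonexpansive mapping, the optimal residual after $N$ evaluations has order $1/N$; see Lieder (2021), Diakonikolas and Wang (2022), and Park and Ryu (2022). Jang and Ryu (2026) showed that higher derivatives do not improve the worst case, and Diakonikolas (2025) treated mappings with controlled expansion. For asymptotically nonexpansive self-mappings of bounded convex sets in CAT(0) spaces, with $\sum(k_n-1)<\infty$, Kohlenbach and Leuştean (2010, Corollary 3.11) proved that one of the first $O(\varepsilon^{-2})$ iterates of Schu's process has residual below $\varepsilon$.

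We observe that the iteration of Ezeora and Bazuaye treats $T^n$ as an available operation. Its cost may be $n$ evaluations, about $\log n$ operations if powers can be formed by doubling, or a single operation if they have a closed form. When powers are cheap, one may hope to replace many iterations by a few very high powers. A lower bound that counts single evaluations cannot exclude this. Indeed, for an affine $T$ and a hyperplane constraint, two sufficiently long orbit segments give any desired accuracy (Remark 4.2). We know of no published lower bound for the common solution problem that covers such methods.

In this paper we determine how much powers can help. Let $n_1,n_2,\dots$ be the lengths of the calls made by a method, and let $c(m)$ be the supremum of
$$\sum_t\min\{1,n_t/m\}$$
over the sequences of lengths that the method is allowed to use. Under the assumptions in the abstract, Theorem 3.3 shows that the optimal worst-case residual has order
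$$\inf_{m\ge1}\ \max\Big\{k_m^2-1,\ \frac1{c(m)}\Big\}^{1/2}\tag{1.3}$$
whenever this quantity is below $1/\sqrt6$. Thus, up to constants, accuracy $\varepsilon$ requires the equivalent of $\varepsilon^{-2}$ separate calls of a length $m$ with $k_m^2-1\lesssim\varepsilon^2$. A longer call, even a complete orbit, counts as only one of them.

This is more than a bound on the number of calls together with a bound on their total length. For example, on the class $\sum\delta_n\le1$, a method with $n^2$ single evaluations and $n$ complete orbits cannot improve on the order $n^{-1/2}$, which $n$ steps of (1.1) already deliver. Corollary 3.4 shows that (1.1) with $m_n=n$ has the optimal order of cost on this class for all the prices mentioned above at once.

The main contribution is the example in Theorem 3.1. It borrows two ideas from convex optimization. One is a chain of coordinates with staggered thresholds (Nemirovsky and Yudin (1983), Nemirovski (1994)). The other is to hide such a chain at random (see also Woodworth and Srebro (2016)). The matching upper bound adapts the standard telescoping argument, and the passage from two consecutive powers to $T$, found in Schu (1991) and in Kohlenbach and Leuştean (2010). We do not use the convergence theorem of Ezeora and Bazuaye.

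## Preliminaries

**Lemma 2.1** (Ezeora and Bazuaye (2019), Lemma 2.7; see also Peng and Yao (2009)). *Under the conditions above, for each $r>0$ and $x\in H$ there is exactly one $z=T_r^{(F,\varphi)}x\in K$ with*
$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in K .$$
*The mapping $T_r^{(F,\varphi)}$ is firmly nonexpansive.*

Put $W_r=T_r^{(F,\varphi)}(I-r\psi)$ and $V_s=P_K(I-sA)$. Their fixed point sets are $GMEP$ and $VI(K,A)$. Hence the *residual*
$$\operatorname{res}(z)=\max\{\|z-Tz\|,\ \|z-V_\mu z\|,\ \|z-W_\nu z\|\},\qquad z\in K,$$
vanishes exactly on $\Omega$. The next two lemmas are standard.

**Lemma 2.2.** *Let $0<r\le2\nu$, $x\in K$ and $p\in GMEP$. Then $W_r$ is nonexpansive, and*
$$\|W_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\nu}\Big)\|x-W_rx\|^2,\tag{2.1}$$
$$\|x-W_\nu x\|\le\max\{1,\nu/r\}\,\|x-W_rx\|.\tag{2.2}$$
*The same statements hold for $V_s$, with $s$, $\mu$, $VI(K,A)$ in place of $r$, $\nu$, $GMEP$.*

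**Proof.** Both factors of $W_r$ are nonexpansive. Put $f=x-W_rx$ and $g=\psi x-\psi p$. Firm nonexpansiveness gives
$$\|W_rx-p\|^2\le\|x-p-rg\|^2-\|f-rg\|^2\le\|x-p\|^2-\|f\|^2-2r\nu\|g\|^2+2r\|f\|\|g\| .$$
Maximizing over $\|g\|$ yields (2.1).

Put $f'=x-W_\nu x$. Test the inequality defining $W_rx$ at $W_\nu x$, test the one defining $W_\nu x$ at $W_rx$, and add. By (A2), $\langle f-f',f'/\nu-f/r\rangle\ge0$. The Cauchy–Schwarz inequality then gives
$$(\|f'\|-\|f\|)\,(\|f'\|/\nu-\|f\|/r)\le0,$$
which implies (2.2). Finally, $V_s$ is the special case $F=0$, $\varphi=0$, $\psi=A$. ∎

For a mapping $f$ on a convex set $X\subset H$ with more than one point, put
$$\operatorname{lip}f(y)=\limsup_{X\ni y'\to y}\frac{\|f(y')-f(y)\|}{\|y'-y\|}.$$

**Lemma 2.3.** *Let $f,g:X\to X$ be Lipschitz. Then $\operatorname{lip}(f\circ g)(y)\le\operatorname{lip}f(g(y))\cdot\operatorname{lip}g(y)$. If $\operatorname{lip}f\le c$ throughout $X$, then $f$ is $c$-Lipschitz.*

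**Proof.** The first claim follows from the definition. For the second, let $c'>c$ and $y_s=y+s(y'-y)$. The set of $s\in[0,1]$ with $\|f(y_s)-f(y)\|\le c's\|y'-y\|$ is closed and contains $0$. Its largest element cannot be less than $1$, because $\operatorname{lip}f(y_s)<c'$. ∎

**Definition 2.4.** A *problem* is a set of data as in the Introduction for which $\Omega$ contains a point of norm at most $1$. Other radii reduce to this one by dilation.

A *method* has unrestricted access to all the data except $T$, and it may know $(k_n)$. It learns about $T$ through *calls*. A call consists of a point $y\in K$ and a *length* $n\in\{1,2,\dots,\infty\}$, and it returns $T^ly$ for all integers $1\le l\le n$.

The points, the lengths and the decision to stop may depend on earlier answers and, measurably, on an independent random seed. After finitely many calls the method outputs a point $z\in K$. The sequence $(n_1,n_2,\dots)$ of lengths used in a run is its *schedule*.

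## MAIN RESULTS

We begin with the example.

**Theorem 3.1.** *Let $H$ be infinite-dimensional, let $m,Q\ge1$ be integers, and let $0<\eta<1$. There are a closed hyperplane $Z\subset H$ and a finite family $\mathcal T$ of mappings $H\to H$ with the following properties.*

*(a) Each $T\in\mathcal T$ has a fixed point of norm $1$ in $Z$. The power $T^n$ is $\sqrt{1+1/Q}$-Lipschitz for every $n$, and is nonexpansive for $n\ge m$.*

*(b) Suppose that every schedule of a given method, possibly randomized, satisfies*
$$\sum_t\min\{1,n_t/m\}\le Q.\tag{3.1}$$
*Then there is $T\in\mathcal T$ for which, with probability at least $1-\eta$, the output $z$ satisfies*
$$\max\{\|z-Tz\|,\ \operatorname{dist}(z,Z)\}\ge\frac1{1700\sqrt Q}.\tag{3.2}$$

To obtain a problem from $T\in\mathcal T$, take $K=H$, $A=I-P_Z$, $F=0$, $\varphi=0$, $\psi=0$ and $\mu=\nu=1$. Condition (B1) holds with $y_x=x$. Since $V_1=P_Z$ and $W_1=I$, the left side of (3.2) is $\operatorname{res}(z)$.

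The idea of the proof is as follows. A point carries $m$ visible slots and a long hidden list. Each application of $T$ empties one slot into the list by a sorting pass, so an orbit stops revealing the list after about $m$ steps. The slots are also capped at a level that keeps $Ty$ away from $Z$ until much of the list has been filled. This cap is slightly expansive. However, each capped slot causes a small contraction when it is emptied, and after $m$ steps these contractions have cancelled the expansion.

**Proof.**

**Step 1. We construct the mappings.** Put
$$L=64mQ,\qquad\tau=\frac1{32L},\qquad\gamma=\frac1{100},\qquad\rho^2=L+m+1 .$$
Then $64m\le\rho^2\le66mQ\le2L$. We work with a solution of norm $\rho$ and rescale at the end. Choose an integer $d$ with
$$d-L\ge\frac{(mQ+1)L\rho^2}{\eta\tau^2}.\tag{3.3}$$

Identify a subspace of $H$ with $\mathbb R^d\times\mathbb R^{m+1}$. Write its points as $y=(\xi,\lambda)$, where $\lambda=(\lambda_0,\lambda_1,\dots,\lambda_m)$. We call $\lambda_1,\dots,\lambda_m$ the *slots*; the coordinate $\lambda_0$ is auxiliary. Let
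$$X=\{y\in[0,1]^{d+m+1}:\|y\|\le\rho\}.$$
Let $e$ be the unit vector whose slots equal $m^{-1/2}$ and whose other coordinates vanish, and put
$$Z=\{y\in H:\langle y,e\rangle=\sqrt m\}.$$

The family $\mathcal T$ is indexed by the sequences $\iota=(\iota_1,\dots,\iota_L)$ of distinct elements of $\{1,\dots,d\}$. Given $\iota$, write $\xi_j$ for the $\iota_j$-th coordinate of $\xi$, and put $\bar\xi=\frac1L\sum_{j=1}^L\xi_j$. Let $p$ be the point with $\xi_1=\dots=\xi_L=1$, $\lambda_0=\dots=\lambda_m=1$, and all other coordinates zero. Then $\|p\|=\rho$ and $p\in X\cap Z$.

We use four kinds of operations on $X$.

*Sweeps.* For $i\in\{0,1\}$, the *comparison of index $j$* is the substitution
$$(\xi_j,\lambda_i)\longmapsto\big(\max\{\xi_j,\lambda_i-j\tau\},\ \min\{\lambda_i,\xi_j+j\tau\}\big).$$
It sorts the pair $(\xi_j+j\tau,\lambda_i)$, so it is nonexpansive by the rearrangement inequality. It preserves $\xi_j+\lambda_i$. It is *idle*, meaning that it changes nothing, when $\lambda_i\le\xi_j+j\tau$.

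The sweep $R_i$ performs the comparisons of indices $1,\dots,L$ in this order. It does not increase $\lambda_i$, and it increases $\bar\xi$ by an amount in $[0,1/L]$. The new value $\lambda_i^{\rm new}$ satisfies, in terms of the values before the sweep,
$$\lambda_i^{\rm new}\le\min_j(\xi_j+j\tau)\le\bar\xi+\tfrac1{32}.\tag{3.4}$$

*Damping.* Let $\Pi$ be the projection onto the half-space $\{\lambda_1\le\lambda_0\}$. It replaces $\lambda_0$ and $\lambda_1$ by their mean when $\lambda_1>\lambda_0$. Put
$$\sigma(y)=(\lambda_1-\lambda_0)_+,\qquad b(y)=\frac{\sigma(y)^2}{16\rho^2},\qquad My=(1-b(y))\,\Pi y .$$

*Rotation.* The mapping $\Theta$ replaces $(\lambda_1,\dots,\lambda_m)$ by $(\lambda_2,\dots,\lambda_m,\lambda_1)$.

*Cap.* Put
$$h(y)=\max\{1-\gamma,\ 1-2\gamma+8\gamma\bar\xi\}.$$
The mapping $\Gamma$ replaces each slot $\lambda_i$, $1\le i\le m$, by $\min\{\lambda_i,h(y)\}$. Note that $h(y)=1-\gamma$ when $\bar\xi\le\frac18$, and that $h(y)\le1$ forces $\bar\xi\le\frac14$.

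Each operation is Lipschitz on $X$, keeps all coordinates in $[0,1]$, and fixes $0$ and $p$. None increases the norm; for a comparison, this holds because it is nonexpansive and fixes $0$. Thus each operation maps $X$ into $X$. Define
$$S=\Theta R_1MR_0,\qquad T=S\,\Gamma P_X .$$
Then $Tp=p$.

**Step 2. We show that $T^n=S^n\Gamma P_X$ for $n\ge1$.** Let
$$X'=\{y\in X:\lambda_i\le h(y)\text{ for }1\le i\le m\}.$$
The mapping $\Gamma P_X$ takes $H$ into $X'$ and is the identity on $X'$. It therefore suffices to show that $S(X')\subset X'$.

Neither a sweep nor $\Pi$ increases a slot or decreases $h$. The rotation only permutes the slots. Finally, $h(\theta y)\ge\theta h(y)$ for $\theta\in[0,1]$, because $h$ is a maximum of affine functions with positive constant terms. Hence all the factors of $S$ preserve $X'$.

**Step 3. We prove the Lipschitz bounds in (a).** We first claim that
$$\operatorname{lip}M(y)\le1-\frac{\sigma(y)^2}{32\rho^2}\qquad(y\in X).\tag{3.5}$$
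Let $y'\in X\setminus\{y\}$. Write $\sigma,b$ and $\sigma',b'$ for the values at $y$ and $y'$, and put $u=|\sigma-\sigma'|/\|y-y'\|$. Since $\Pi$ is firmly nonexpansive,
$$\|\Pi y-\Pi y'\|^2\le\|y-y'\|^2-\tfrac12(\sigma-\sigma')^2,$$
and so $\|\Pi y-\Pi y'\|\le(1-u^2/4)\|y-y'\|$. Moreover,
$$My-My'=(1-b)(\Pi y-\Pi y')+(b'-b)\Pi y',$$
where $\|\Pi y'\|\le\rho$ and $b\le\frac12$. Therefore
$$\frac{\|My-My'\|}{\|y-y'\|}\le1-b-\frac{u^2}8+\frac{(\sigma+\sigma')u}{16\rho}\le1-b+\frac{(\sigma+\sigma')^2}{128\rho^2}.$$
Letting $y'\to y$ proves (3.5). By Lemma 2.3, $M$ is nonexpansive on $X$, and hence so is $S$.

Next, fix $y\in X$ and let
$$\mathcal I=\{i\in\{1,\dots,m\}:\lambda_i\ge h(y)\}.$$
For $y'$ near $y$, the cap leaves the slots outside $\mathcal I$ unchanged in both $y$ and $y'$. For $i\in\mathcal I$,
$$|\min\{\lambda_i,h(y)\}-\min\{\lambda_i',h(y')\}|^2\le|\lambda_i-\lambda_i'|^2+|h(y)-h(y')|^2 .$$
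The function $h$ is $8\gamma L^{-1/2}$-Lipschitz, so
$$(\operatorname{lip}\Gamma(y))^2\le1+\frac{64\gamma^2|\mathcal I|}L\le1+\frac1Q.\tag{3.6}$$
By Lemma 2.3 and Step 2, every $T^n$ is $\sqrt{1+1/Q}$-Lipschitz.

Now let $i\in\mathcal I$. Then $h(y)\le\lambda_i\le1$, so $\bar\xi\le\frac14$ at $y$ and at $\Gamma y$. Follow the computation of $S^m\Gamma y$ up to the point at which $M$ is applied for the $i$-th time. We estimate $\lambda_1$ and $\lambda_0$ at that point.

- The original slot $i$ is now in position $1$. After the cap it was at least $1-\gamma$. Since then it has only been moved and multiplied by $i-1$ factors, each at least $1-1/(16\rho^2)$. Hence $\lambda_1\ge(1-\gamma)(1-\frac1{1024})>\frac{13}{16}$.
- Fewer than $2m$ sweeps preceded the latest application of $R_0$. Before that application we therefore had $\bar\xi\le\frac14+\frac{2m}L\le\frac9{32}$. By (3.4), $\lambda_0\le\frac5{16}$.

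Thus $\sigma\ge\frac12$ at this point. By (3.5), the $i$-th application of $M$ has pointwise Lipschitz constant at most
$$1-\frac1{128\rho^2}\le1-\frac1{256L}.$$
This holds for every $i\in\mathcal I$, and all other factors of $S^m$ are nonexpansive. Lemma 2.3 and (3.6) give
$$\operatorname{lip}(S^m\Gamma)(y)\le\exp\Big(\frac{|\mathcal I|}L\Big(32\gamma^2-\frac1{256}\Big)\Big)\le1,$$
because $32\gamma^2=0.0032<1/256$. Since $X$ is convex, $S^m\Gamma$ is nonexpansive. By Step 2, $T^n$ is nonexpansive for all $n\ge m$.

**Step 4. We bound the information in one call.** Say that $y\in X$ is *$j$-blind* if $\xi_l\le\tau$ for all $j<l\le L$. Let $\Gamma_0$ be the cap with the constant $1-\gamma$ in place of $h$. Let $S_{[j]}$ be $S$ with all comparisons of index greater than $j$ omitted. The mappings $P_X$, $\Gamma_0$, $M$ and $\Theta$ do not depend on $\iota$, and $S_{[j]}$ depends only on $\iota_1,\dots,\iota_j$.

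Let $y$ be $j$-blind and let $1\le n\le\infty$. Suppose that $j'=j+3\min\{n,m\}$ satisfies $j'\le L/16$. We claim that
$$T^ly=S_{[j']}^{\,l}\Gamma_0y\qquad\text{for all integers }1\le l\le n.\tag{3.7}$$
Since $\bar\xi\le j/L+\tau\le\frac18$, we have $\Gamma y=\Gamma_0y$. By Step 2, it remains to show that every comparison of index greater than $j'$ is idle in the computation.

Consider a sweep $R_i$ applied to a $q$-blind point, where $q<L$. After the comparison of index $q+1$, we have $\lambda_i\le\tau+(q+1)\tau=(q+2)\tau$. All later comparisons of that sweep are therefore idle, and the resulting point is $(q+1)$-blind. The mappings $\Gamma_0$, $M$ and $\Theta$ preserve blindness.

By induction, for $s\le3\min\{n,m\}$, only comparisons of index at most $j+s$ act during the $s$-th sweep, and that sweep leaves its coordinate $\lambda_i$ at most $(j+s+1)\tau$. If $n\le m$, the computation has only $2n$ sweeps, and (3.7) follows.

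If $n>m$, consider the moment just after sweep number $2m+1\le3m$. Every slot has passed through $R_1$ once, and has since only been moved or scaled down. The coordinate $\lambda_0$ has just passed through $R_0$. Hence
$$\max_{0\le i\le m}\lambda_i\le(j+2m+2)\tau\le(j'+1)\tau .$$
No factor of $S$ increases this maximum. So the comparisons of index greater than $j'$ stay idle forever, which proves (3.7).

**Step 5. We prove (b).** We may assume that the method is defined for every conceivable sequence of answers and stops before violating (3.1). This changes none of its actual runs. Fix its seed, and choose $\iota$ uniformly at random.

Consider an auxiliary run in which the $t$-th call $(y_t,n_t)$ is answered by the points
$$S_{[j_t]}^{\,l}\Gamma_0P_Xy_t\quad(1\le l\le n_t),\qquad\text{where }j_0=0,\quad j_t=j_{t-1}+3\min\{n_t,m\}.$$
By (3.1), there are at most $mQ$ calls, and $j_t\le3mQ\le L/16$. Regard the output as one further point $y_t$. Call $y_t$ *bad* if $P_Xy_t$ is not $j_{t-1}$-blind.

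Fix $t$ and $j$. The event that $y_t$ exists and $j_{t-1}=j$ is determined by $\iota_1,\dots,\iota_j$. On this event, so is the point $y_t$. Conditionally on $\iota_1,\dots,\iota_j$, each later $\iota_l$ is uniform on at least $d-L$ values. A point of $X$ has at most $\rho^2/\tau^2$ coordinates exceeding $\tau$. Thus the conditional probability that $y_t$ is bad is at most
$$\frac{L\rho^2}{\tau^2(d-L)} .$$
Average over the conditioning and sum over $t\le mQ+1$. By (3.3), with probability at least $1-\eta$ no point is bad.

In that event, (3.7) and induction on $t$ show that the auxiliary run is the true run. For its output $z$, the point $P_Xz$ has $\bar\xi\le\frac1{16}+\tau\le\frac18$. Hence all slots of $\Gamma P_Xz$ are at most $1-\gamma$. Since $S$ does not increase the largest slot, $\langle Tz,e\rangle\le(1-\gamma)\sqrt m$. Therefore
$$\|z-Tz\|+\operatorname{dist}(z,Z)\ge\gamma\sqrt m.\tag{3.8}$$
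This holds with probability at least $1-\eta$ over $\iota$, for each seed. By averaging, there is a fixed $\iota$ for which it holds with probability at least $1-\eta$ over the seed.

Finally, replace $T$ by $y\mapsto\rho^{-1}T(\rho y)$ and $Z$ by $\rho^{-1}Z$. The Lipschitz constants and the schedules are unchanged, and $p/\rho$ has norm $1$. By (3.8), the left side of (3.2) is at least
$$\frac{\gamma\sqrt m}{2\rho}\ge\frac1{200\sqrt{66Q}}\ge\frac1{1700\sqrt Q}.\qquad∎$$

We turn to the upper bound. It holds in every real Hilbert space and needs no monotonicity of $(k_n)$.

**Theorem 3.2.** *Let $0<\kappa\le\frac12$ and $\Lambda\ge0$, and let $J\ge1$ be an integer. Given a problem, run $2J$ steps of (1.1) with $x_1=P_K0$, $\alpha_n=1/n$ and*
$$\beta_n,\ \frac{r_n}{2\nu},\ \frac{s_n}{2\mu}\in[\kappa,1-\kappa].$$
*Suppose that the positive integers $m_n$ satisfy*
$$m_{2j}=m_{2j-1}+1\quad(1\le j\le J),\qquad\sum_{n=1}^{2J}\Big(\delta_{m_n}-\frac1n\Big)_+\le\Lambda .$$
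*Put $z_j=T^{m_{2j-1}}v_{2j}$. Then*
$$\min_{J/2<j\le J}\operatorname{res}(z_j)\le\frac{C(\kappa,\Lambda)}{\sqrt J},$$
*where $C(\kappa,\Lambda)$ depends only on $\kappa$ and $\Lambda$.*

The point $z_j$ is the next-to-last point in the computation of $T^{m_{2j}}v_{2j}$. Steps $2j-1$ and $2j$ can thus be performed with three calls, of lengths $m_{2j-1}$, $m_{2j-1}$ and $1$. These calls supply both $z_j$ and $Tz_j$, so selecting the best $z_j$ needs no further call.

**Proof.** Fix $p\in\Omega$ with $\|p\|\le1$. Put $d_n=\|x_n-p\|$, $w_n=T^{m_n}v_n$ and $\epsilon_n=(\delta_{m_n}-\alpha_n)_+$.

**Step 1. The iterates are bounded.** By (2.1),
$$\|v_n-p\|\le\|y_n-p\|\le(1-\alpha_n)d_n+\alpha_n .$$
Also $k_{m_n}\le\sqrt{1+\epsilon_n}\,(1+\alpha_n/2)$, and
$$\big(1+\tfrac{\alpha_n}2\big)\big((1-\alpha_n)d_n+\alpha_n\big)\le\big(1-\tfrac{\alpha_n}2\big)d_n+\tfrac{3\alpha_n}2\le\max\{d_n,3\}.$$
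Hence $d_{n+1}\le\sqrt{1+\epsilon_n}\max\{d_n,3\}$. Since $d_1\le1$, both $d_n$ and $\|v_n-p\|$ stay at most $D=3\exp(\Lambda/2)$ throughout the run.

**Step 2. Two consecutive steps have small displacements.** Let
$$g_n=\max\{\|x_n-y_n\|,\ \|y_n-u_n\|,\ \|u_n-v_n\|,\ \|x_n-w_n\|\}.$$
By convexity of the squared norm, $\|y_n-p\|^2\le d_n^2+\alpha_n$. Applying (2.1) twice, we get
$$\|w_n-p\|^2\le d_n^2+\alpha_n+(\alpha_n+\epsilon_n)D^2-\kappa\big(\|y_n-u_n\|^2+\|u_n-v_n\|^2\big).$$
Insert this in the identity
$$d_{n+1}^2=(1-\beta_n)d_n^2+\beta_n\|w_n-p\|^2-\beta_n(1-\beta_n)\|x_n-w_n\|^2 .$$
Since also $\|x_n-y_n\|\le\alpha_n\|x_n\|\le2D\alpha_n$, we obtain
$$\kappa^2g_n^2\le d_n^2-d_{n+1}^2+(3\alpha_n+\epsilon_n)D^2 .$$
Summation gives $\sum_{n=J}^{2J}g_n^2\le(7+\Lambda)D^2/\kappa^2$. There are at least $J/2$ integers $j\in(J/2,J]$. For one of them, $G=\max\{g_{2j-1},g_{2j}\}$ satisfies
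$$G^2\le\frac{2(7+\Lambda)D^2}{\kappa^2J}.\tag{3.9}$$

**Step 3. We estimate the residual.** Let $n=2j-1$ and $k=k_{m_n}$, so that $1\le k\le\sqrt{2+\Lambda}$. We have $\|x_{n+1}-x_n\|\le G$ and $\|v_{n+1}-v_n\|\le7G$. Hence
$$\|z_j-x_n\|\le\|T^{m_n}v_{n+1}-T^{m_n}v_n\|+\|w_n-x_n\|\le8kG .$$
The points $Tz_j=w_{n+1}$, $y_n$ and $u_n$ lie within $2G$ of $x_n$, and so within $10kG$ of $z_j$. By (2.2), both $\|y_n-W_\nu y_n\|$ and $\|u_n-V_\mu u_n\|$ are at most $G/(2\kappa)$. Since $W_\nu$ and $V_\mu$ are nonexpansive,
$$\operatorname{res}(z_j)\le\Big(20\sqrt{2+\Lambda}+\frac1{2\kappa}\Big)G .$$
Together with (3.9), this proves the theorem. ∎

Now let $\mathcal N$ be any nonempty set of nonempty finite schedules. A method *obeys* $\mathcal N$ if each of its schedules is an initial segment of a member of $\mathcal N$. Put
$$c_{\mathcal N}(m)=\sup_{(n_t)\in\mathcal N}\ \sum_t\min\{1,n_t/m\}.$$
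For a sequence $k=(k_n)$, define
$$E(k,\mathcal N)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\operatorname{res}(z).$$
The infimum is over methods that obey $\mathcal N$. The supremum is over problems in $H$ in which $T^n$ is $k_n$-Lipschitz for every $n$.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, and let $(k_n)$ be nonincreasing with limit $1$. Suppose that*
$$\omega:=\inf_{m\ge1}\max\Big\{k_m^2-1,\ \frac1{c_{\mathcal N}(m)}\Big\}<\frac16 .$$
*Then, with an absolute constant $C$,*
$$\frac{\sqrt\omega}{2000}\le E(k,\mathcal N)\le C\sqrt\omega .$$
*The same bounds hold if only deterministic methods are admitted.*

**Proof.** For the lower bound we may assume $\omega>0$. Let $m$ be the least index with $\delta_m<\omega$. The definition of $\omega$ forces $c_{\mathcal N}(m)\le1/\omega$. Put $Q=\lceil1/\omega\rceil\le7/(6\omega)$. Then every method that obeys $\mathcal N$ satisfies (3.1).

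For $n<m$ we have $1/Q\le\omega\le\delta_n$. So the powers of each mapping in Theorem 3.1 have the required Lipschitz bounds. Since $\eta$ is arbitrary,
$$E(k,\mathcal N)\ge\frac1{1700\sqrt Q}\ge\frac{\sqrt\omega}{2000}.$$

For the upper bound, let $\omega<w<\frac16$. Choose $m$ and $(n_t)\in\mathcal N$ with
$$\delta_m\le w,\qquad\sum_t\min\{1,n_t/m\}\ge\frac1w .$$
Put $J=\lfloor1/(6w)\rfloor\ge1/(12w)$. Divide the schedule into consecutive groups, closing a group as soon as its total length reaches $m$. Each complete group contributes less than $2$ to the sum, and an incomplete last group contributes less than $1$. As the sum is at least $6J$, there are at least $3J$ complete groups.

The calls in one group can be chained to evaluate $T^m$, or $T$, at any chosen point. We can therefore run Theorem 3.2 with $\kappa=\frac12$, $m_{2j-1}=m$ and $m_{2j}=m+1$. For $n\le2J$ we have $\delta_{m_n}\le w\le1/n$, so we may take $\Lambda=0$. The resulting deterministic method has residual at most $C(\frac12,0)\sqrt{12w}$. Let $w\downarrow\omega$. ∎

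**Corollary 3.4.** *Let $H$ be infinite-dimensional, and consider all problems with $\sum(k_n^2-1)\le1$, where $(k_n)$ need not be monotone. Admit calls of finite length, and charge $\pi(n)>0$ for a call of length $n$. Assume that $\pi(n)$ is nondecreasing and $\pi(n)/n$ is nonincreasing.*

*For $0<\varepsilon\le1/2000$, the least worst-case cost of achieving $\operatorname{res}(z)\le\varepsilon$ with probability at least $\frac12$ lies between two positive absolute multiples of*
$$\varepsilon^{-2}\,\pi(\lceil\varepsilon^{-2}\rceil).$$
*This order is attained, for all such $\pi$ at once, by (1.1) with $m_n=n$, $x_1=P_K0$, the parameters (1.2), and the output selected as in Theorem 3.2.*

**Proof.** The assumptions on $\pi$ give
$$\min\{1,l/n\}\,\pi(n)\le\pi(l)\le\max\{1,l/n\}\,\pi(n)\qquad(l,n\ge1).\tag{3.10}$$
Theorem 3.2 applies to (1.2) and $m_n=n$ with $\kappa=\frac18$ and $\Lambda=1$. Take $J=\lceil C(\frac18,1)^2\varepsilon^{-2}\rceil$. The cost is at most $3J\pi(2J)$, which has the stated order by (3.10).

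Conversely, let $n=\lfloor(2000\varepsilon)^{-2}\rfloor\ge1$. Apply Theorem 3.1 with $m=Q=n$ and $\eta=\frac14$. Its mappings admit Lipschitz bounds with $\sum_l\delta_l\le(n-1)/n\le1$. By (3.10), a method whose cost never exceeds $n\pi(n)$ satisfies (3.1). On one of these problems, its residual is therefore at least $1/(1700\sqrt n)>\varepsilon$ with probability at least $\frac34$. By (3.10) again, $n\pi(n)$ has the stated order. ∎

## Application

Let $\varphi:H\to\mathbb R$ be convex and $1$-Lipschitz, and let $T:H\to H$ be asymptotically nonexpansive. We seek a minimizer of $\varphi$ that is also a fixed point of $T$, assuming that one exists in the unit ball. The natural measure of error is
$$\operatorname{err}(z)=\max\{\|z-Tz\|,\ \varphi(z)-\min\varphi\}.$$

**Corollary 4.1.** *Theorem 3.3 holds for this class of problems, with $\operatorname{err}$ in place of $\operatorname{res}$ and $6C$ in place of $C$.*

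**Proof.** For the lower bound take $\varphi=\operatorname{dist}(\cdot,Z)$. The left side of (3.2) is then $\operatorname{err}(z)$.

For the upper bound take $K=H$, $F=0$, $A=\psi=0$ and $\mu=\nu=1$. Then $W_1$ is the proximal mapping of $\varphi$. Let $p$ be a solution with $\|p\|\le1$, let $z$ be the output of the method in Theorem 3.3, and put $u=W_1z$. Since $z-u\in\partial\varphi(u)$,
$$\varphi(z)-\varphi(p)\le\|z-u\|+\langle z-u,u-p\rangle\le(1+\|z-p\|)\operatorname{res}(z).$$
The proof of Theorem 3.2, with $\Lambda=0$, gives $\|z-p\|\le3\sqrt2<5$. ∎

**Remark 4.2.** For $Q\ge2$, the mappings in Theorem 3.1 cannot all be affine. Let $Tx=Ux+x_0$, and let the other data be those given after that theorem, with $e$ a normal vector of $Z$. Put
$$Y_j=\operatorname{span}\{U^ix_0,\ U^ie:0\le i\le j\}.$$
Two calls of length $N+1$, at $0$ and at $e$, reveal $U^ix_0=T^{i+1}0-T^i0$ and $U^ie=T^ie-T^i0$ for $i\le N$. They therefore determine $T$ on $Y_{N-1}$.

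Now $T(Y_j)\subset Y_{j+1}$, and the other operations in (1.1) preserve $Y_j$. So these two calls reproduce any run of (1.1) from $0$ that uses $N$ evaluations of $T$. By Theorem 3.2, they give an arbitrarily small residual when $N$ is large.

**Remark 4.3.** Theorem 3.1 remains true if each call may contain up to $P$ points, for any fixed $P$, and returns the germs of the mappings $T^l$, $l\le n$, at those points. To see this, replace $\tau$ by $\tau/2$ in the definition of a bad point in Step 5. If a point is not bad, Step 4 then applies to the projections of all points within distance $\tau/2$ of it. The bound on the probability of a bad point grows by a factor of at most $4P$, which a larger $d$ absorbs. Thus neither parallel calls nor local derivative information improve (1.3).

**Remark 4.4.** The example uses a subspace of dimension $O((mQ)^5/\eta)$, and no claim is made for a fixed finite dimension. The upper bounds concern the residual of a selected point. They do not bound the residual of the last iterate or the distance to $\Omega$.

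**Prototypes.** Let $k_n^2=1+n^{-a}$ with $a>0$. Consider a budget $\sum_t\pi(n_t)\le B$, with $\pi$ as in Corollary 3.4. Using calls of length $m$ and (3.10), we get
$$\lfloor B/\pi(m)\rfloor\le c_{\mathcal N}(m)\le B/\pi(m).$$
For at most $N$ calls, each of length at most $\ell$, we have $c_{\mathcal N}(m)=N\min\{1,\ell/m\}$. For large $B$ and $N$, Theorem 3.3 gives the following orders, with constants depending only on $a$ and $\theta$.

| Restriction on the calls | Optimal residual |
|---|---|
| At most $N$ calls, complete orbits allowed | $N^{-1/2}$ |
| At most $N$ calls, each of length at most $\ell$ | $\max\{N^{-1/2},\ (N\ell)^{-a/(2a+2)}\}$ |
| $\sum_t(1+\ln n_t)\le B$ | $\sqrt{(\ln B)/B}$ |
| $\sum_tn_t^{\theta}\le B$, where $0<\theta\le1$ | $B^{-a/(2a+2\theta)}$ |
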